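# Base Point Independence of HoroPCA via Antipodal Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Chami, Gu, Nguyen and Ré on HoroPCA: distances between horospherical projections do not depend on the base point. We move the origin of the Poincaré ball so that two of the chosen directions become antipodal. The Busemann coordinates of a point then record exactly its Euclidean norm and its Euclidean dot products with the directions. This gives an explicit formula for the projection, which shows both that it is well defined and that projected distances do not involve the base point. The original proof's analysis of bisectors, rotation orbits and geodesic projections is not needed.

## 1 Introduction

Hyperbolic embeddings are a common way to represent hierarchical data [6, 8], and one often needs to lower their dimension. HoroPCA [1] does this by analogy with Principal Component Analysis (PCA). Its directions are ideal points $p_1,\dots,p_K$. Together with a base point $b$, they span a target submanifold, and each data point is sent to a point of the target with the same Busemann coordinates. The directions are chosen to maximize the mean squared distance between projected points.

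The central guarantee for this method is that projected distances do not depend on $b$ [1, Theorem 4.1]. The original proof passes through six intermediate results, which describe an intersection of horospheres as an orbit of rotations and the projection as the collapse of an "open book" onto one page.

We show that a suitable origin lets one solve the defining equations directly. For computation, [1] puts the origin at $b$. We put it on the geodesic joining $p_1$ and $p_2$, and argue in three steps:

1. The **subspaces** for all base points become linear simultaneously, because each contains that geodesic.
2. The **projection** becomes $x\mapsto x_U+\|x_\perp\|u_b$. Here $x=x_U+x_\perp$ is a fixed Euclidean orthogonal decomposition and $u_b$ is a unit vector (Section 3).
3. The **distances** between projections depend on $u_b$ only through its length, which is $1$ (Section 4).

We prove the theorem for all $1\le K\le d$, including the existence and uniqueness of the projection, and assume no result of [1]. The appendices treat further results of [1] and are not used in the proof.

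## 2 Background

We first list the textbook facts that we use (see [7, Chapter 4] and [4, Chapters I.6 and II.8]), then recall the definition of the projection.

### 2.1 The Poincaré Ball

Let $\mathbb H^d=\{x\in\mathbb R^d:\|x\|<1\}$. All norms and dot products are Euclidean. The hyperbolic distance is given by

$$
\cosh d_{\mathbb H}(x,y)=1+\frac{2\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}. \tag{1}
$$

**Geodesic submanifolds.** Ideal points are unit vectors. A (complete, totally) geodesic submanifold is said to contain the ideal points on its boundary. If it contains two distinct ideal points, it contains the geodesic joining them. The geodesic submanifolds through the origin are the intersections of the ball with linear subspaces. The *geodesic hull* $\operatorname{GH}(A)$ is the smallest geodesic submanifold containing $A$.

**Busemann coordinates.** The Busemann function of an ideal point $p$ is

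$$
B_p(x)=\ln\frac{\|p-x\|^2}{1-\|x\|^2}=\ln\frac{1+\|x\|^2-2\,p\cdot x}{1-\|x\|^2}. \tag{2}
$$

For any unit-speed geodesic $\gamma$ tending to $p$, it differs by a constant from $B_\gamma(x)=\lim_{s\to\infty}\big(d_{\mathbb H}(x,\gamma(s))-s\big)$. Its level sets are the *horospheres* centered at $p$.

**Isometries.** Any point can be moved to the origin by an isometry. Every isometry $g$ extends to ideal points, respects geodesic hulls, and takes horospheres centered at $p$ to horospheres centered at $g(p)$.

### 2.2 Horospherical Projections

Fix distinct ideal points $p_1,\dots,p_K$. A *base point* is a point $b\in\mathbb H^d$, which for $K>1$ must lie outside $P=\operatorname{GH}(p_1,\dots,p_K)$. These conditions are part of the standing independence assumption of [1, Remark 3.3]. Put

$$
M_b=\operatorname{GH}(b,p_1,\dots,p_K),\qquad
S(x)=\{z\in\mathbb H^d: B_{p_j}(z)=B_{p_j}(x)\text{ for all }j\}.
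$$

**Definition 2.1** ([1, Section 3.2]). The *horospherical projection* $\pi_b(x)=\pi^{\mathrm H}_{b,p_1,\dots,p_K}(x)$ is the point of $M_b\cap S(x)$ closest to $b$.

The definition involves only distances, hulls and horospheres. We may therefore apply any isometry to the whole configuration.

## 3 Solving for the Projection

We now compute $\pi_b$, starting with the familiar case of a single direction.

### 3.1 The Case $K=1$

**Proposition 3.1.** *If $K=1$, then $\pi_b$ is well defined and*

$$
d_{\mathbb H}(\pi_b(x),\pi_b(y))=|B_{p_1}(x)-B_{p_1}(y)|.
$$

*Proof.* Let $\gamma$ parametrize the geodesic $M_b$ at unit speed toward $p_1$. Since $B_\gamma(\gamma(t))=-t$, the function $B_{p_1}$ maps $M_b$ isometrically onto $\mathbb R$. The point $\pi_b(x)$ is the unique preimage of $B_{p_1}(x)$. ∎

### 3.2 The Case $K>1$

Move a point of the geodesic joining $p_1$ and $p_2$ to the origin. That geodesic becomes a diameter, so

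$$
p_2=-p_1 .
$$

Let $U=\operatorname{span}(p_1,\dots,p_K)\subset\mathbb R^d$, and write each vector as $x=x_U+x_\perp$ with $x_U\in U$ and $x_\perp\in U^\perp$. These choices do not involve $b$.

Every geodesic submanifold containing $p_1$ and $p_2$ now passes through the origin. Hence

$$
P=\mathbb H^d\cap U,\qquad M_b=\mathbb H^d\cap(U+\mathbb R u_b),\qquad\text{where } u_b=\frac{b_\perp}{\|b_\perp\|}.
$$

Here $b_\perp\ne0$ because $b\notin P$.

**Proposition 3.2.** *The projection $\pi_b$ is well defined, and*

$$
\pi_b(x)=x_U+\|x_\perp\|\,u_b . \tag{3}
$$

*Proof.* Since $p_2=-p_1$, formula (2) gives

$$
e^{B_{p_1}(z)}+e^{B_{p_2}(z)}=2\,\frac{1+\|z\|^2}{1-\|z\|^2},
$$

which is strictly increasing in $\|z\|$. So every $z\in S(x)$ has $\|z\|=\|x\|$. For points of equal norm, (2) shows that $B_{p_j}(z)=B_{p_j}(x)$ if and only if $p_j\cdot z=p_j\cdot x$. Therefore

$$
S(x)=\{z:\ \|z\|=\|x\|,\ z_U=x_U\}, \tag{4}
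$$

and $M_b\cap S(x)$ consists of the points $z_\pm=x_U\pm\|x_\perp\|u_b$.

These points have the same norm, and $(z_+-z_-)\cdot b=2\|x_\perp\|\|b_\perp\|$ is positive unless they coincide. By (1), $z_+$ is the unique point of $M_b\cap S(x)$ closest to $b$. ∎

## 4 Base Point Independence

The main theorem can now be read off from (3).

**Theorem 4.1** ([1, Theorem 4.1]). *For all base points $b,b'$ and all $x,y\in\mathbb H^d$,*

$$
d_{\mathbb H}(\pi_b(x),\pi_b(y))=d_{\mathbb H}(\pi_{b'}(x),\pi_{b'}(y)).
$$

*Proof.* For $K=1$, apply Proposition 3.1. For $K>1$, formula (3) and the Pythagorean theorem give $\|\pi_b(x)\|=\|x\|$, $\|\pi_b(y)\|=\|y\|$ and

$$
\|\pi_b(x)-\pi_b(y)\|^2=\|x_U-y_U\|^2+\big(\|x_\perp\|-\|y_\perp\|\big)^2. \tag{5}
$$

These three quantities determine the projected distance by (1), and none of them involves $b$. ∎

The HoroPCA objective is a function of projected distances, so it is also independent of the base point.

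**Remark 4.2.** The condition $b\notin P$ is needed for the projection to exist. If $b\in P$, then $M_b=P$, which by (4) misses $S(x)$ for every $x\notin P$. The ideal points, on the other hand, need only be distinct.

## 5 Related Work

**The original proof.** The projection and the theorem are due to Chami, Gu, Nguyen and Ré [1]. Theirs is the only earlier proof for $K>1$ that we know of. The table shows what replaces each of its stages.

| Stage | Argument in [1] | Argument here |
|---|---|---|
| Describe $S(x)$ | A perpendicular bisector and two reflections show that it is a rotation orbit. The orbit is identified with a sphere in a submanifold normal to $P$ (Lemma A.1, Corollary A.2). | Add two instances of (2). |
| Select the projection | Intersect that sphere with a geodesic normal to $P$ at the geodesic projection of $x$, then compare half-spaces (Corollary A.3, Theorem A.4). | Check the sign of a dot product. |
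| Compare base points | Decompose $\mathbb H^d$ into pages and compare the rotations between them (Theorem A.5, Corollary A.7). | Apply the Pythagorean theorem. |

Formula (3) expresses their open book picture in coordinates, and the credit for that picture is theirs. Our contribution is the antipodal normalization, which produces the formula without first establishing the picture. Moving a convenient point to the origin is a standard device, used for instance in [8]. Combining equations of spheres to obtain linear equations is the classical method of trilateration.

**Projections onto one direction.** Proposition 3.1 is known. It is implicit in the proof of [1, Proposition 3.4]. Bonet et al. [2] use the identity $B_\gamma(\gamma(t))=-t$ as we do, and give closed forms for the projection onto a geodesic through the origin. One-direction projections on Cartan–Hadamard manifolds are studied in [3].

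**Other hyperbolic reductions.** Nested hyperbolic spaces [5] and Space Form PCA [9] are later alternatives to HoroPCA. They use different projections and objectives.

## 6 Conclusion

When two directions are antipodal, preserving Busemann coordinates means preserving a Euclidean norm and a Euclidean orthogonal projection. This reduces both the construction of horospherical projections and their base point independence to a few lines of Euclidean algebra.

## A Horospherical Projection: Further Properties

The other main properties in [1, Appendix A.2] also follow from (3). We take $K>1$ and keep the coordinates of Section 3.2.

**Corollary A.1.** *For any base points $b,b'$, there is an isometry $R$ fixing $P$ pointwise such that $\pi_{b'}=R\circ\pi_b$. Moreover, $\pi_b$ depends on the ideal points only through $P$.*

*Proof.* For $R$, take an orthogonal map that fixes $U$ pointwise and sends $u_b$ to $u_{b'}$.

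Now suppose that ideal points $q_1,\dots,q_L$ also have hull $P$, and let $S'(x)$ be the corresponding intersection of horospheres. Each $q_i$ lies in $U$, so $B_{q_i}$ is constant on $S(x)$ by (2) and (4). Thus $S(x)\subset S'(x)$, and exchanging the two families gives equality. Both families also have the same target $\operatorname{GH}(P\cup\{b\})$. ∎

**Corollary A.2.** *For all $x,y\in\mathbb H^d$,*

$$
\cosh d_{\mathbb H}(x,y)-\cosh d_{\mathbb H}(\pi_b(x),\pi_b(y))
=\frac{4\big(\|x_\perp\|\|y_\perp\|-x_\perp\cdot y_\perp\big)}{(1-\|x\|^2)(1-\|y\|^2)}.
$$

*Hence $\pi_b$ never increases distances. It preserves $d_{\mathbb H}(x,y)$ exactly when one of $x_\perp,y_\perp$ is a nonnegative multiple of the other.*

*Proof.* Subtract (5) from $\|x-y\|^2=\|x_U-y_U\|^2+\|x_\perp-y_\perp\|^2$ and use (1). The last two claims are the Cauchy–Schwarz inequality and its equality case. ∎

## B Geodesic Projection: The Contraction Bound

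Horospherical projections are contrasted in [1] with the closest-point projection $\pi^{\mathrm G}_M$ onto a geodesic submanifold $M$. The classical bound used for this comparison is proved there by hyperbolic trigonometry. It too follows by moving the origin, using the standard passage to the Klein model.

**Proposition B.1** ([1, Proposition 3.5 and Theorem B.6]). *If a smooth path $\gamma$ stays at distance at least $r$ from $M$, then*

$$
\operatorname{length}(\pi^{\mathrm G}_M\circ\gamma)\le\frac{\operatorname{length}(\gamma)}{\cosh r}.
$$

*Proof.* Put $k(z)=2z/(1+\|z\|^2)$ and $\lambda(z)=(1+\|z\|^2)/(1-\|z\|^2)$. The map $k$ is a diffeomorphism of the ball that preserves each diameter. Expanding (1) gives

$$
\cosh d_{\mathbb H}(z,w)=\lambda(z)\lambda(w)\big(1-k(z)\cdot k(w)\big).
$$

Place the origin anywhere on $M$, so that $M=\mathbb H^d\cap W$ for a linear subspace $W$. Let a subscript $W$ denote orthogonal projection onto $W$. Given $z$, define $c\in M$ by $k(c)=k(z)_W$. For every $w\in M$ we then have

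$$
\cosh d_{\mathbb H}(z,w)=\frac{\lambda(z)}{\lambda(c)}\cosh d_{\mathbb H}(c,w).
$$

This is minimized only at $w=c$, so

$$
k\big(\pi^{\mathrm G}_M(z)\big)=\frac{2z_W}{1+\|z\|^2}. \tag{6}
$$

Now fix a point $x$ on the path and choose the origin to be $\pi^{\mathrm G}_M(x)$. Then $x_W=0$ by (6), and $\lambda(x)=\cosh d_{\mathbb H}(x,0)\ge\cosh r$. The derivative of $k$ at $0$ is twice the identity. Differentiating (6) therefore shows that a tangent vector $v$ at $x$ is sent to the vector $v_W/(1+\|x\|^2)$ at the origin.

The hyperbolic length of $v$ is $2\|v\|/(1-\|x\|^2)$, and that of its image is

$$
\frac{2\|v_W\|}{1+\|x\|^2}\le\frac1{\lambda(x)}\cdot\frac{2\|v\|}{1-\|x\|^2}.
$$

Integrating along $\gamma$ proves the claim. ∎
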